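\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,algorithmic}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{asum}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{nota}{Notation}
\newtheorem{algo}{Algorithm}
\newtheorem{exam}{Example}
\newcommand{\GS}{\mathrm{GS}}

\begin{document}

\title{With Costly Rejections, Farsighted Collusion Is the Unique Subgame Perfect Equilibrium of the Sequential Marriage Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the sequential marriage game, free boys propose one at a time, under perfect information, to girls of their choice. Each girl keeps her best offer, and offers cannot be withdrawn. Digulescu argued that farsighted boys who obey a rule against useless proposals reach a unique matching, and computed it in $O(n^2)$ time. This is Kesten's efficiency-adjusted deferred acceptance matching. Kawase and Bando showed that it is one of possibly several subgame perfect equilibrium outcomes.

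We prove that if every rejection has a positive cost, however small, then the game has exactly one subgame perfect equilibrium, and its outcome is this matching for every order of play. Uniqueness and independence of the order hold in every subgame. They persist when some boys must propose in order of preference, and when the girls use any substitutable, size monotone choice function. In this generality we compute the outcome with at most $3P$ evaluations of the choice function, where $P$ is the number of Gale--Shapley proposals. We also show that a deviating coalition whose members never propose below their equilibrium partners strictly harms one of them. Neither size monotonicity nor one-at-a-time play can be dropped from the main theorem.
\end{abstract}

\section{Introduction}
In the algorithm of Gale and Shapley \cite{GS}, every boy works down his preference list. A farsighted boy may prefer to skip a girl who would eventually reject him. By doing so he spares the boys he would have displaced, and this changes which proposals are worthwhile for them.

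The main result of Digulescu \cite{Dig} is that this reasoning leads to a unique matching, which can be found in $O(n^2)$ time. The argument assumes a rule of conduct: a boy makes a proposal exactly when it improves his final outcome. The rule excludes threats from the outset. It also refers to the outcome it is meant to determine, and no order of moves or equilibrium notion is fixed.

We obtain uniqueness with no rule of conduct. Boys may propose anywhere, and their strategies may threaten, reward or punish. We assume instead that each boy prefers better partners and dislikes being rejected. The resulting game has a single subgame perfect equilibrium, whose outcome does not depend on who moves when.

\subsection{Prior work}
The matching of \cite{Dig} has several descriptions. It is the boy-optimal element of the von Neumann--Morgenstern stable set, for which Wako \cite{Wako} gave a polynomial algorithm. It is also the outcome of Kesten's efficiency-adjusted deferred acceptance (EADA) when everyone consents \cite{Kesten}. Bando \cite{Bando} proved that these two agree, computed them by repeatedly removing last proposers, and supported the outcome by a strictly strong Nash equilibrium of the preference revelation game. Tang and Yu \cite{TY} computed EADA by removing underdemanded schools. Ehlers and Morrill \cite{EM} extended the stable set theory to substitutable, size monotone choice functions. For schools with quotas and priority lists, Faenza and Zhang \cite{FZ} computed EADA with any set of consenting students in time linear in the number of acceptable pairs.

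The closest work on the game itself is by Kawase and Bando \cite{KB}. They study one-to-one markets in which only final partners matter. When only the proposers are strategic, they show that the EADA matching is a subgame perfect equilibrium outcome, and that there can be other such outcomes. On the cooperative side, Herings, Mauleon and Vannetelbosch \cite{HMV} introduced myopic-farsighted stable sets for marriage markets. Do\u{g}an and Ehlers \cite{DE} proved that the EADA matching alone forms such a set when one side is farsighted and the other is myopic. These results show that the matching can be sustained. We know of no earlier theorem that makes it the only equilibrium outcome of the proposal game.

Our proofs use three known ideas. The first is the removal of hopeless boys \cite{Bando,TY,Dig}. The second is the alternation of such removals with rotations \cite{Wako,FZ,Dig}; see \cite{Kar} for rotations under choice functions. The third is the use of a stack to find rotations \cite{Gus}. The new step is to define removal at every position of the game, and to carry a record of removals forward and backward across a single move.

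\subsection{Overview of this paper}
Unless stated otherwise, proposals are sequential, observed and irrevocable, the girls' choice is substitutable and size monotone, and rejections are costly.

Section III contains the main result, Theorem~\ref{th:main}. We attach a matching $V(H)$ to every position $H$ and prove that the subgame at $H$ has a unique subgame perfect equilibrium, with outcome $V(H)$. In the marriage market with unrestricted boys, $V(\emptyset)$ is the matching of \cite{Dig}.

Section IV computes $V(H)$ with a linear number of evaluations of the choice function. This extends the linear bounds of \cite{Dig,FZ} beyond preference lists and quotas.

Section V treats coalitions. They cannot profit if no member proposes below his equilibrium partner, and an example shows that they can profit otherwise. Section VI shows that any violation of size monotonicity by a substitutable, consistent girl can make the order of play matter. It also shows that if unrestricted boys make their first proposals simultaneously, the pure equilibrium outcomes are exactly the essentially stable matchings of Troyan, Delacr\'etaz and Kloosterman \cite{TDK}.

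\subsection{Motivation}
EADA is usually presented as a centralized procedure in which applicants are asked to waive priorities. Our theorem says that fully informed applicants reach the same outcome on their own as soon as a failed application costs something. They need no agreement, and nobody gains from moving early.

\section{Preliminaries}
A \emph{market} has a set $B$ of $n$ boys and a finite set $X$ of contracts. Each contract belongs to one boy. Boy $b$ has a strict order $\succ_b$ on his set of contracts $X_b$. The girls are described together by a \emph{choice function} $C$, which selects a subset $C(A)$ of each $A\subseteq X$. Every boy has an \emph{exit} contract, which stands for remaining single and is chosen from every set that contains it.

We write $A+x$ and $A-x$ for adding and removing one element. A \emph{matching} is a set $\mu$ that contains exactly one contract $\mu_b$ of each boy and satisfies $C(\mu)=\mu$.

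In a \emph{marriage market} there are $n$ girls, all lists are complete, and the contracts are the boy--girl pairs and the exits. Exits are ranked last. The set $C(A)$ consists of the exits in $A$ and each girl's best pair in $A$.

The game is played on \emph{positions}. A position is a set $H\subseteq X$, the proposals made so far, such that $C(H)$ contains at most one contract of each boy. The contracts in $C(H)$ are \emph{held} and the other contracts in $H$ are \emph{rejected}. A boy with no held contract is \emph{free}.

If nobody is free, $H$ is \emph{terminal} and the outcome is $C(H)$. Otherwise a \emph{schedule} names a free boy $b$. He proposes some $x\in X_b\setminus H$, and play moves to $H+x$. The schedule may be random and may depend on the whole history. The game is common knowledge and all moves are observed. A boy cannot withdraw a proposal. (Withdrawals are discussed informally in \cite{Dig}; we make no claim about them.)

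To cover boys who do not plan ahead, we fix a set $K\subseteq X$ of \emph{compulsory} contracts. A boy is \emph{allowed} to propose $x$ only if he has already proposed every compulsory contract that he prefers to $x$. The main case is $K=\emptyset$, where all proposals are allowed. If $X_b\subseteq K$, boy $b$ must work down his list. If $K=X$, the game is the Gale--Shapley algorithm.

\subsection{Assumptions}
\begin{asum}\label{as:choice}
Whenever $A'\subseteq A\subseteq X$,
\begin{align}
C(A)\cap A'&\subseteq C(A'), \tag{S}\\
|C(A')|&\le |C(A)|. \tag{M}
\end{align}
\end{asum}

These conditions are substitutability and size monotonicity, the latter also called the law of aggregate demand \cite{HM}. If every girl's own choice satisfies them, so does the union of the girls' choices. They imply \emph{consistency}:
\begin{equation}
C(A)\subseteq A'\subseteq A\ \Longrightarrow\ C(A')=C(A). \tag{I}
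\end{equation}
Indeed, (S) gives $C(A)\subseteq C(A')$, and (M) then gives equality.

By (S), $C(H+x)\subseteq C(H)+x$. Hence rejections are permanent, and any proposal by a free boy leads to a position. A free boy has not yet proposed his exit, and his best unproposed contract is always allowed. The game is therefore well defined and finite.

\begin{asum}\label{as:cost}
The payoff of boy $b$ is a number $u_b(y,R)$, where $y$ is his final contract and $R\subseteq X_b-y$ is the set of his rejected proposals. For fixed $R$ it is strictly increasing in $y$ with respect to $\succ_b$. For fixed $y$ it is strictly decreasing in $R$ with respect to inclusion.
\end{asum}

Nothing is assumed about the size of the costs. For example, a boy may care first about his partner and use the number of rejections only to break ties.

\subsection{Conventions}
\begin{nota}
The \emph{Gale--Shapley run from $H$} lets free boys, taken in some fixed order, propose their best unproposed contracts until the position is terminal. Its outcome is $\GS(H)$.
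\end{nota}

\begin{nota}
For $y\in X_b$, put $D_H(y)=\emptyset$ if $y\in H$, and otherwise
\[
D_H(y)=\{x\in X_b\setminus H: x\succ_b y\}.
\]
For $y,z\in X_b$, write $y\le_H z$ if $y=z$, or if $y\notin H$ and $z\in H\cup D_H(y)$. Matchings are compared boy by boy.
\end{nota}

The partial order $\le_H$ agrees with the boy's preferences on unproposed contracts, and it places proposed contracts above all of these. It expresses the fact that a boy stays with a proposal for as long as it is held.

\begin{nota}
For $v\in X_b\setminus H$, put
\[
T_H(v)=\{v\}\cup(K\cap D_H(v)),
\]
and let $m_H(v)$ be the $\succ_b$-best element of $T_H(v)$.
\end{nota}

A boy who is to end with $v$ must propose all of $T_H(v)$. The only element of $T_H(v)$ allowed at $H$ is $m_H(v)$. When $K=\emptyset$, we have $m_H(v)=v$.

\section{THE FARSIGHTED MATCHING IS THE UNIQUE EQUILIBRIUM OUTCOME}
We first extend the notion of a hopeless boy to an arbitrary position $H$.

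\begin{defi}
Let $\mu$ contain exactly one contract of each boy, and let $S\subseteq B$. The \emph{pool} of $(\mu,S)$ is
\[
O_H(\mu,S)=H\cup\mu\cup\bigcup_{b\notin S}D_H(\mu_b)
\cup\bigcup_{b\in S}\bigl(K\cap D_H(\mu_b)\bigr).
\]
The pair $(\mu,S)$ is a \emph{state at $H$} if $C(O_H(\mu,S))=\mu$.
\end{defi}

Here $S$ is the set of eliminated boys. They have given up their claims to better contracts, except those already proposed or compulsory. In a state, $\mu$ is a matching by (I), and (S) gives
\begin{equation}\label{eq:held}
\mu\cap H\subseteq C(H).
\end{equation}
In particular, $\mu_b\notin H$ whenever $b$ is free at $H$.

Consider a state with pool $O$ and a boy $b\notin S$. The set $C(O-\mu_b)$ contains $\mu-\mu_b$ by (S), and has at most $n$ elements by (M). So it contains at most one contract outside $\mu$. If there is one, we call it the \emph{runner-up} $r(b)$.

\begin{defi}
A boy $b\notin S$ is \emph{hopeless} in the state $(\mu,S)$ if $\mu_b\in H$, or $r(b)$ does not exist, or $r(b)$ belongs to a boy in $S$.

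A \emph{trading cycle} is a nonempty set $Z\subseteq B\setminus S$ of boys who are not hopeless, such that the map sending $b$ to the owner of $r(b)$ permutes $Z$ cyclically. We allow $|Z|=1$.
\end{defi}

\begin{lemm}\label{le:ops}
Let $H$ be a position.
\begin{enumerate}
\item[(a)] $(\GS(H),\emptyset)$ is a state. Its pool is the terminal position of the Gale--Shapley run from $H$.
\item[(b)] If $(\mu,S)$ is a state, so is $(\mu,S+b)$.
\item[(c)] Let $Z$ be a trading cycle in a state $(\mu,S)$. Form $\nu$ from $\mu$ by removing $\mu_b$ and adding $r(b)$ for each $b\in Z$. Then $(\nu,S)$ is a state and $\mu_b<_H\nu_b$ for all $b\in Z$. The new pool lies inside the old one and contains no $\mu_b$ with $b\in Z$.
\end{enumerate}
\end{lemm}
\begin{IEEEproof}
(a) A boy who does not move in the run ends with a contract in $H$. A boy who does move proposes an initial segment of his unproposed contracts and ends with the last of them. Thus the terminal position equals the pool.

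(b) The pool can only shrink, and it still contains $\mu$. Apply (I).

(c) Let $O$ and $O'$ be the old and new pools. For $b\in Z$, the contract $\nu_b$ lies in $O\setminus\mu$, hence in $H\cup D_H(\mu_b)$. Since $\mu_b\notin H$, we have $\mu_b<_H\nu_b$ and $D_H(\nu_b)\subseteq D_H(\mu_b)$. It follows that
\[
\nu\subseteq O'\subseteq O-\mu_b\qquad\text{for every }b\in Z.
\]
By (S), $C(O')$ contains $r(b)$ for each $b\in Z$ and $\mu_a$ for each $a\notin Z$. So $\nu\subseteq C(O')$, and (M) gives equality.
\end{IEEEproof}

\begin{defi}
An \emph{elimination sequence at $H$} is a list $(b_1,\mu^1),\dots,(b_t,\mu^t)$ with distinct boys such that, with $S_s=\{b_1,\dots,b_{s-1}\}$:
\begin{enumerate}
\item[(E1)] for $s\le t$, the pair $(\mu^s,S_s)$ is a state at $H$ in which $b_s$ is hopeless;
\item[(E2)] for $s<t$, we have $\mu^s\le_H\mu^{s+1}$, and these two matchings agree on $b_1,\dots,b_s$.
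\end{enumerate}
The sequence is \emph{complete} if $t=n$, and its \emph{result} is then $\mu^n$.
\end{defi}

\begin{lemm}\label{le:extend}
Every elimination sequence at $H$ extends to a complete one. Some complete sequence has a result $\mu$ with $\GS(H)\le_H\mu$.
\end{lemm}
\begin{IEEEproof}
Suppose $t<n$. Start from the state $(\GS(H),\emptyset)$ if $t=0$, and from $(\mu^t,S_t+b_t)$ otherwise. If no remaining boy is hopeless, the map sending $b$ to the owner of $r(b)$ takes the set of remaining boys into itself. It therefore has a cycle, which is a trading cycle, and we apply Lemma~\ref{le:ops}(c). Each such step strictly raises the matching in $\le_H$. So after finitely many steps some boy is hopeless. Append him with the current matching, and repeat.
\end{IEEEproof}

The next lemma relates elimination sequences to moves of the game. In it, and in Theorem~\ref{th:value}, the proposal $x$ need not be allowed.

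\begin{lemm}\label{le:transfer}
Let $b$ be free at $H$, let $x\in X_b\setminus H$, and let $\sigma=(b_s,\mu^s)_{s\le t}$ with $t\ge1$. Put $v=\mu^t_b$.
\begin{enumerate}
\item[(a)] Suppose $\sigma$ is an elimination sequence at $H$. If $x=m_H(v)$, or if $b\notin S_t$ and $x\succeq_b v$, then $\sigma$ is an elimination sequence at $H+x$.
\item[(b)] Suppose $\sigma$ is an elimination sequence at $H+x$. If $b\notin S_t$ and $v\ne x$, then $\sigma$ is an elimination sequence at $H$.
\end{enumerate}
\end{lemm}
\begin{IEEEproof}
We begin with an observation. Let $(\mu,S)$ be a state at a position $J$, with pool $O$. Let $J'$ be a position with $\mu\cap J\subseteq J'$. Suppose that $O'=O_{J'}(\mu,S)$ is a subset of $O$, and that every contract in $O\setminus O'$ belongs to a boy outside $S$. Then $(\mu,S)$ is a state at $J'$, by (I).

Moreover, a boy $a$ who is hopeless at $J$ is hopeless at $J'$. This is clear if $\mu_a\in J$. Otherwise every contract in $C(O-\mu_a)$ lies in $\mu$ or belongs to a boy in $S$. All these contracts lie in $O'$, so (I) gives $C(O'-\mu_a)=C(O-\mu_a)$.

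Passing between $H$ and $H+x$ affects pools and orders only within $X_b$. We may therefore restrict attention to boy $b$.

(a) By \eqref{eq:held}, no $\mu^s_b$ lies in $H$. Hence
\[
\mu^1_b\preceq_b\dots\preceq_b\mu^t_b=v\preceq_b x,
\]
which gives (E2) at $H+x$. For (E1), fix $s$ and compare the two pools of $(\mu^s,S_s)$. Note that if $b\in S_s$, then $\mu^s_b=v$ and $x=m_H(v)$.

Suppose first that $\mu^s_b\ne x$. Then $x\in D_H(\mu^s_b)$, and $x\in K$ if $b\in S_s$. So $x$ is already in the pool at $H$, and the two pools are equal.

Suppose next that $\mu^s_b=x$. If $b\notin S_s$, the new pool is the old one with $D_H(x)$ deleted. If $b\in S_s$, then $x=m_H(x)$, so $K\cap D_H(x)=\emptyset$ and the pools are equal. In every case the observation gives (E1).

(b) The contract $x$ is maximal in $\le_{H+x}$. Since $v\ne x$, (E2) shows that no $\mu^s_b$ equals $x$. No $\mu^s_b$ lies in $H$ either, since by \eqref{eq:held} and (S) it would then be held at $H$. The orders $\le_H$ and $\le_{H+x}$ thus agree on these contracts, and (E2) holds at $H$.

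The pool of $(\mu^s,S_s)$ at $H$ is its pool at $H+x$, possibly with $x$ deleted. Also $b\notin S_s$ and $\mu^s\cap(H+x)\subseteq H$. The observation gives (E1).
\end{IEEEproof}

\begin{theo}\label{th:value}
Under Assumption~\ref{as:choice}, all complete elimination sequences at a position $H$ have the same result $V(H)$. It satisfies $\GS(H)\le_H V(H)$, and it equals $C(H)$ if $H$ is terminal. If $b$ is free at $H$, $v=V_b(H)$ and $x\in X_b\setminus H$, then:
\begin{enumerate}
\item[(i)] $V(H+m_H(v))=V(H)$;
\item[(ii)] either $V_b(H+x)=v$, or $V_b(H+x)=x\prec_b v$.
\end{enumerate}
\end{theo}
\begin{IEEEproof}
We prove uniqueness by induction on $|X\setminus H|$.

Let $H$ be terminal and put $\tau=C(H)$. Given a complete sequence, we show by induction on $s$ that $\mu^s_{b_s}=\tau_{b_s}$. Write $b=b_s$ and $\mu=\mu^s$, and let $O$ be the pool of $(\mu,S_s)$. If $\mu_b\in H$, then $\mu_b=\tau_b$ by \eqref{eq:held}.

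Suppose $\mu_b\notin H$. Then $H\subseteq O-\mu_b$, so $|C(O-\mu_b)|\ge n$ by (M), and $r(b)$ exists. As $b$ is hopeless, $r(b)$ belongs to some $a\in S_s$. By induction and (E2), $\mu_a=\tau_a\in H$, so all contracts of $a$ in $O$ lie in $H$. Now (S) gives $r(b)\in C(H)$. Hence $r(b)=\tau_a=\mu_a$, which contradicts $r(b)\notin\mu$. The result of the sequence is therefore $\tau$.

Now let $b$ be free at $H$. Take two complete sequences, with results $\mu$ and $\nu$, named so that $\nu_b\succeq_b\mu_b$. Cut each sequence just after the entry of $b$. By Lemma~\ref{le:transfer}(a), both shortened sequences are elimination sequences at $H+\nu_b$. By Lemma~\ref{le:extend}, they extend to complete sequences there, whose results give $b$ the contracts $\mu_b$ and $\nu_b$. The induction hypothesis yields $\mu_b=\nu_b$.

By Lemma~\ref{le:transfer}(a) again, both original sequences are complete elimination sequences at $H+m_H(\mu_b)$. So $\mu=\nu$ by the induction hypothesis. This proves uniqueness and (i). The bound by $\GS(H)$ follows from Lemma~\ref{le:extend}.

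For (ii), suppose first that $x\succeq_b v$. Cut a complete sequence at $H$ just after $b$, transfer it to $H+x$ by Lemma~\ref{le:transfer}(a), and extend it. This shows $V_b(H+x)=v$.

Suppose next that $x\prec_b v$ and $V_b(H+x)\ne x$. Cut a complete sequence at $H+x$ just after $b$, transfer it to $H$ by Lemma~\ref{le:transfer}(b), and extend it. Again $V_b(H+x)=v$.
\end{IEEEproof}

\begin{theo}[Main theorem]\label{th:main}
Let Assumptions~\ref{as:choice} and~\ref{as:cost} hold. For every compulsory set $K$, every schedule and every starting position $H_0$, the game has exactly one subgame perfect equilibrium, even when boys may randomize. In it, a boy $b$ who is to move at position $H$ proposes $m_H(V_b(H))$. The outcome is $V(H_0)$. It depends neither on the schedule nor on the sizes of the rejection costs.
\end{theo}
\begin{IEEEproof}
Call the stated move \emph{canonical}. If all moves from $H$ on are canonical, then $V$ stays constant by Theorem~\ref{th:value}(i), and the outcome is $V(H)$.

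The game is finite and has perfect information. By backward induction, it suffices to show that the canonical move is strictly best whenever all later moves are canonical. Let $b$ move at $H$, and put $v=V_b(H)$.

If $b$ makes the canonical move, he proposes exactly the members of $T_H(v)$, from best to worst, and ends with $v$. His payoff is $u_b(v,R^*)$, where
\[
R^*=(H\cap X_b)\cup(K\cap D_H(v)).
\]

Suppose he makes another allowed move $x$. Then $x\notin T_H(v)$. He ends with $z=V_b(H+x)$. By Theorem~\ref{th:value}(ii), $z\in\{x,v\}$ and $z\preceq_b v$. Before proposing $z$ he must propose all of $K\cap D_H(v)$, so his final set of rejections $R$ contains $R^*$. If $z\prec_b v$, then
\[
u_b(z,R)\le u_b(z,R^*)<u_b(v,R^*).
\]
If $z=v$, then $x\in R\setminus R^*$, so $u_b(v,R)<u_b(v,R^*)$. These inequalities hold for every realization of the schedule, hence also in expectation.
\end{IEEEproof}

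Algorithm 1 of \cite{Dig} runs Gale--Shapley, fixes and removes the pair formed by the last proposal, and repeats on the remaining market.

\begin{coro}
Consider a marriage market with $K=\emptyset$ and payoffs satisfying Assumption~\ref{as:cost}. Starting from $\emptyset$, the equilibrium play under any schedule consists of $n$ proposals. Each boy proposes to his partner in the output of Algorithm 1 of \cite{Dig}.
\end{coro}
\begin{IEEEproof}
Let $(b_s,g_s)$ be the pair removed in round $s$. Let $\mu^s$ consist of the pairs fixed earlier and the Gale--Shapley matching of round $s$. That matching remains stable when $b_s$ and $g_s$ are removed. So boy-optimality \cite{GS} gives (E2).

In round $s$, only $b_s$ proposes to $g_s$. Hence no boy who is removed later prefers $g_s$ to his partner, in that round or afterwards. The pool of $(\mu^s,S_s)$ therefore consists of the fixed pairs and the proposals of round $s$. Thus $(\mu^s,S_s)$ is a state in which $b_s$ has no runner-up. The output is $V(\emptyset)$, and Theorem~\ref{th:main} applies.
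\end{IEEEproof}

\section{LINEAR ALGORITHM}
Theorem~\ref{th:value} lets us eliminate boys and execute trading cycles in any convenient order. We follow runner-ups with a stack. Substitutability ensures that the part of the stack which survives an operation need not be recomputed.

\begin{algo}
The input is a position $H$. Throughout, $O$ is the pool of the current state $(\mu,S)$.
\end{algo}
\begin{algorithmic}[1]
\STATE $\mu\leftarrow\GS(H)$; $S\leftarrow\emptyset$; start with an empty stack.
\WHILE{$S\ne B$}
\STATE If the stack is empty, push a boy outside $S$.
\STATE Let $b$ be the top boy. Evaluate $C(O-\mu_b)$ and record $r(b)$ if it exists.
\IF{$b$ is hopeless}
\STATE Pop $b$ and add him to $S$.
\ELSIF{the owner $a$ of $r(b)$ is not on the stack}
\STATE Push $a$.
\ELSE
\STATE Pop the boys from $b$ down to $a$, inclusive. Replace their contracts in $\mu$ by their recorded runner-ups.
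\ENDIF
\ENDWHILE
\RETURN $\mu$
\end{algorithmic}

\begin{theo}
Let Assumption~\ref{as:choice} hold. Let $P\le|X|$ be the number of proposals, including those in $H$, at the end of the Gale--Shapley run from $H$. Algorithm 1 returns $V(H)$ after at most $3P$ evaluations of $C$.

In a marriage market, $V(\emptyset)$ can be computed in $O(P)$ time, provided that entries of the boys' lists, a girl's rank of a boy, and membership in $K$ can be read in constant time.
\end{theo}
\begin{IEEEproof}
\textit{Correctness}: We maintain three invariants. The pair $(\mu,S)$ is a state. The boys on the stack are distinct and outside $S$. Finally, if $a$ lies directly above $b$, then $\mu_b\notin H$, and the contract recorded for $b$ is his current runner-up and belongs to $a$.

Pushes preserve the invariants. By the invariants, the boys popped in line 10 form a trading cycle. So lines 6 and 10 produce states, by Lemma~\ref{le:ops}. These lines change $\mu$ only for popped boys, and they change the pool only by deleting contracts of popped boys.

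Suppose $a$ lies directly above $b$ and both remain on the stack. Then $\mu_b$ is unchanged. The contract $y$ recorded for $b$ belongs to $a$, so it is still in the new pool $O'$ and still outside the matching. From $y\in C(O-\mu_b)$ and (S) we get $y\in C(O'-\mu_b)$. So $y$ is still the runner-up.

The boys removed in line 6, each with the matching current at that time, form an elimination sequence. On termination it is complete, so the output is $V(H)$.

\textit{Complexity Analysis}: Line 1 needs at most $P$ evaluations and leaves a pool of size $P$. Each boy popped in line 10 loses a contract from the pool. The pool never grows and always has at least $n$ elements, so line 10 makes at most $P-n$ pops. Line 6 makes at most $n$. Every iteration pushes or pops, and the stack has height at most $n$, so the algorithm terminates. It ends with an empty stack, having made at most $P$ pops and equally many pushes. Line 4 is therefore executed at most $2P$ times.

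In a marriage market, line 1 takes $O(P)$ time. Bucket sort the $P$ proposals by their rank in the receiving girl's list. This takes $O(P+n)=O(P)$ time and gives each girl a sorted, doubly linked list of her contracts in the pool. The first entry is her contract in $\mu$, and the second, if any, is its runner-up.

Also keep each boy's contracts in the pool in his order of preference. A trade deletes a final segment of this list, and an elimination scans it once. Each deletion takes constant time, so the total is $O(P)$.
\end{IEEEproof}

For independent, uniformly random boys' lists, the expected value of $P$ at $H=\emptyset$ is $O(n\log n)$ \cite{Wilson}. With the access described in the theorem, the expected running time is then $O(n\log n)$.

\section{A COALITION CAN PROFIT ONLY BY PROPOSING BELOW ITS EQUILIBRIUM PARTNERS}
It is argued in \cite{Dig} that no feasible coalition can improve on the farsighted matching. The next theorem gives a precise statement of this kind for the game. A \emph{deviation} is an allowed move that is not canonical at the position where it is made.

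\begin{theo}\label{th:coal}
Let Assumptions~\ref{as:choice} and~\ref{as:cost} hold. Consider a play from $\emptyset$ with at least one deviation, in which every deviation $x$ by a boy $b$ satisfies $x\succeq_b V_b(\emptyset)$. Then some boy who deviates receives a strictly lower payoff than in equilibrium.
\end{theo}
\begin{IEEEproof}
Fix a complete elimination sequence at $\emptyset$. Let $b_t$ be the first boy in it who ever deviates, and let $\sigma$ consist of the first $t$ entries. We claim that $\sigma$ is an elimination sequence at every position of the play.

Suppose this holds at $H$, and let $b$ propose $x$ there. By Lemma~\ref{le:extend}, $\mu^t\le_H V(H)$, with equality on $b_1,\dots,b_t$. There are three cases.
\begin{itemize}
\item If $b\in S_t$, the move is canonical, so $x=m_H(\mu^t_b)$.
\item If $b\notin S_t$ and the move is canonical, then $x\succeq_b V_b(H)\succeq_b\mu^t_b$. Here we use that $b$ is free, so these contracts are unproposed.
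\item If $b\notin S_t$ and the move is a deviation, then $x\succeq_b V_b(\emptyset)\succeq_b\mu^t_b$.
\end{itemize}
In each case Lemma~\ref{le:transfer}(a) proves the claim at $H+x$.

Now put $b=b_t$ and $v=V_b(\emptyset)$. By the claim, $V_b(H)=v$ throughout the play, so $b$ ends with $v$. He proposes all of $T_\emptyset(v)$, as he does in equilibrium. His deviation, made at some position $H$, lies outside $H\cup T_H(v)$ and hence outside $T_\emptyset(v)$. It is therefore an additional rejection.
\end{IEEEproof}

The restriction on deviations is needed.

\begin{exam}
Let $K=\emptyset$. For $i\in\{1,2\}$ and $j=3-i$, take boys $p_i,q_i,a_i$ and girls $f_i,g_i,h_i$ with the following lists, best first. Only the listed pairs are available, and exits come last.
\[
\begin{array}{|l|l|}\hline
p_i& g_i,\ f_i\\ \hline
q_i& f_i,\ h_i,\ g_i\\ \hline
a_i& g_i,\ h_i,\ f_j\\ \hline
\end{array}
\qquad
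\begin{array}{|l|l|}\hline
f_i& p_i,\ a_j,\ q_i\\ \hline
g_i& q_i,\ p_i,\ a_i\\ \hline
h_i& a_i,\ q_i\\ \hline
\end{array}
\]
\end{exam}

The Gale--Shapley matching consists of the pairs $p_ig_i$, $q_if_i$ and $a_ih_i$. No other matching is at least as good for all boys, so this is $V(\emptyset)$. Let the schedule begin $a_1,p_2,a_2,p_1$. Suppose each $a_i$ first proposes to $f_j$, and all other moves are canonical.

After the proposal $a_1f_2$, the Gale--Shapley run gives
\[
p_1g_1,\ q_1f_1,\ a_1h_1,\ p_2f_2,\ q_2g_2,\ a_2h_2.
\]
Boy $a_1$ is the only proposer to $h_1$, so he is hopeless. Once he is eliminated, $p_2$ is hopeless, because his runner-up is $a_1f_2$. So the canonical move of $p_2$ is to $f_2$, which frees $a_1$.

After the next proposal $a_2f_1$, the Gale--Shapley run gives
\[
p_1f_1,\ q_1g_1,\ a_1h_1,\ p_2f_2,\ q_2h_2,\ a_2g_2.
\]
Now $a_2$ is the only proposer to $g_2$. Once he is eliminated, $p_1$ is hopeless in the same way. So $p_1$ proposes to $f_1$, which frees $a_2$.

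From this position the Gale--Shapley run gives each $a_i$ his first choice $g_i$, and hence so does $V$. If a better partner outweighs one rejection, both $a_1$ and $a_2$ gain. The equilibrium therefore need not be a strong Nash equilibrium. The arrangement is not self-enforcing, since by Theorem~\ref{th:main} boy $a_2$ would strictly prefer to omit his part.

\section{SIZE MONOTONICITY AND SEQUENTIAL PLAY CANNOT BE DROPPED}
The game remains well defined under (S) and (I) alone. However, one girl who violates (M) is enough to make the order of play matter.

\begin{theo}
Let $C_g$ be a choice function on a finite set of boys that satisfies (S) and (I) but not (M). There is a market with $K=\emptyset$, in which one girl chooses by a restriction of $C_g$ and two other girls use preference lists, with the following property. Two fixed schedules have different unique subgame perfect outcomes, for all payoffs satisfying Assumption~\ref{as:cost}.
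\end{theo}
\begin{IEEEproof}
Choose $A$ and $a\notin A$ with $|C_g(A+a)|<|C_g(A)|$. By (I), $a\in C_g(A+a)$. By (S), the set $W=C_g(A+a)-a$ lies in $C_g(A)$. So there are distinct $c_1,c_2\in C_g(A)\setminus W$.

On subsets of $W\cup\{a,c_1,c_2\}$, conditions (S) and (I) give three facts. Girl $g$ never rejects a member of $W+a$. She rejects nobody when $a$ is absent. She rejects $c_1$ and $c_2$ when all of $W+a$ is present.

Take these boys and two new boys $s_1,s_2$. Each member of $W$ lists only $g$. The other lists are as follows, for $i\in\{1,2\}$, with exits last.
\[
\begin{array}{|l|l|}\hline
a& h_1,\ h_2,\ g\\ \hline
c_i& g,\ h_i\\ \hline
s_i& h_i\\ \hline
\end{array}
\qquad
\begin{array}{|l|l|}\hline
h_i& c_i,\ s_i,\ a\\ \hline
\end{array}
\]
For $\{i,j\}=\{1,2\}$, let the schedule name the first free boy in the order $W,s_i,s_j,a,c_1,c_2$. In any subgame perfect equilibrium the members of $W$ propose to $g$. Suppose $s_i$ then proposes to $h_i$.

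If $s_j$ proposes to $h_j$, then $a$ can obtain neither $h_1$ nor $h_2$, and goes to $g$. Each $c_k$ then cannot obtain $g$, and goes to $h_k$. So $s_j$ is rejected and ends single. He strictly prefers to exit at once.

After $s_j$ exits, the best girl that $a$ could obtain is $h_j$. If he proposes to her, then $c_1$ and $c_2$ obtain their highest possible payoffs by going to $g$, and the game ends. So $a$ proposes to $h_j$.

Thus $s_i$ secures his highest possible payoff by proposing to $h_i$. The unique outcome matches $s_i$ to $h_i$ and leaves $s_j$ single. The two choices of $i$ give different outcomes.
\end{IEEEproof}

We now restore Assumption~\ref{as:choice} and change the timing. Call a matching $\mu$ \emph{essentially stable} if
\[
x\notin\GS(\mu-\mu_b+x)\quad\text{for all }b\text{ and all }x\succ_b\mu_b.
\]
In words, a boy who claims a better contract is refused at once or loses it in the chain of displacements that he starts. This is the notion of \cite{TDK}, written for choice functions.

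\begin{theo}
Let Assumptions~\ref{as:choice} and~\ref{as:cost} hold and let $K=\emptyset$. Suppose all boys make their first proposals simultaneously, after which play is sequential. The outcomes of pure subgame perfect equilibria are exactly the essentially stable matchings.
\end{theo}
\begin{IEEEproof}
Play after the opening is canonical, by Theorem~\ref{th:main}. Let $\mu$ be the set of opening proposals. By the proof of that theorem, the unique best reply of $b$ to the other proposals is $V_b(\mu-\mu_b)$. So $\mu$ is an equilibrium opening exactly when $V_b(\mu-\mu_b)=\mu_b$ for all $b$. In that case Theorem~\ref{th:value}(i) gives $V(\mu)=\mu$, so $\mu$ is a matching and is the outcome.

Fix a matching $\mu$ and a boy $b$, and put $H=\mu-\mu_b$. It remains to show that $V_b(H)=\mu_b$ if and only if no $x\succ_b\mu_b$ lies in $\GS(H+x)$.

Suppose such an $x$ exists. It is maximal in $\le_{H+x}$, so Theorem~\ref{th:value} gives $V_b(H+x)=x$. By part (ii) of that theorem, $V_b(H)\succeq_b x\succ_b\mu_b$.

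Suppose no such $x$ exists. Let the Gale--Shapley run from $H$ end at position $O$ with outcome $\nu$. We claim that $b$ proposes $\mu_b$ in this run.

If he does not, then $x=\nu_b\succ_b\mu_b$, and we consider the run from $H+x$. While its position lies inside $O$, no contract of $\nu$ is rejected, by (S). A free boy $a$ has therefore not proposed $\nu_a$, and his next proposal lies in $D_H(\nu_a)+\nu_a\subseteq O$. So this run stays inside $O$ and never rejects $x$, a contradiction.

By (M), every position containing $\mu$ is terminal. Hence $\mu_b$ is the last proposal of the run from $H$, and $\nu_b=\mu_b$. The preceding position $O-\mu_b$ is not terminal, so $|C(O-\mu_b)|<n$. Thus $b$ has no runner-up in the state $(\nu,\emptyset)$. He can be eliminated first, and $V_b(H)=\mu_b$.
\end{IEEEproof}

In a marriage market every stable matching is essentially stable. A single simultaneous round can therefore destroy uniqueness.

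\section{Conclusion}
With sequential, observed and irrevocable proposals, any positive cost of rejection makes the farsighted matching the only subgame perfect outcome. Uniqueness holds at every position and for every order of play whenever the girls' choice is substitutable and size monotone, and the outcome can be found with linearly many evaluations of that choice. We leave open what happens when boys may withdraw proposals, want several partners, or do not know each other's preferences.

\begin{thebibliography}{99}
\bibitem{GS} D. Gale and L. S. Shapley, ``College admissions and the stability of marriage,'' \emph{American Mathematical Monthly}, vol. 69, 1962.
\bibitem{Dig} M.-A. Digulescu, ``Farsighted collusion in stable marriage problem,'' arXiv:1905.11064, 2019.
\bibitem{Wako} J. Wako, ``A polynomial-time algorithm to find von Neumann--Morgenstern stable matchings in marriage games,'' \emph{Algorithmica}, vol. 58, 2010.
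\bibitem{Kesten} O. Kesten, ``School choice with consent,'' \emph{Quarterly Journal of Economics}, vol. 125, 2010.
\bibitem{Bando} K. Bando, ``On the existence of a strictly strong Nash equilibrium under the student-optimal deferred acceptance algorithm,'' \emph{Games and Economic Behavior}, vol. 87, 2014.
\bibitem{TY} Q. Tang and J. Yu, ``A new perspective on Kesten's school choice with consent idea,'' \emph{Journal of Economic Theory}, vol. 154, 2014.
\bibitem{EM} L. Ehlers and T. Morrill, ``(Il)legal assignments in school choice,'' \emph{Review of Economic Studies}, vol. 87, 2020.
\bibitem{FZ} Y. Faenza and X. Zhang, ``Legal assignments and fast EADAM with consent via classic theory of stable matchings,'' \emph{Operations Research}, vol. 70, 2022. arXiv:1809.08506.
\bibitem{KB} Y. Kawase and K. Bando, ``Subgame perfect equilibria under the deferred acceptance algorithm,'' \emph{International Journal of Game Theory}, vol. 50, 2021.
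\bibitem{HMV} P. J.-J. Herings, A. Mauleon and V. Vannetelbosch, ``Matching with myopic and farsighted players,'' \emph{Journal of Economic Theory}, vol. 190, 2020.
\bibitem{DE} B. Do\u{g}an and L. Ehlers, ``Existence of myopic-farsighted stable sets in matching markets,'' available through the University of Bristol research portal.
\bibitem{Kar} A. V. Karzanov, ``Stable matchings, choice functions, and linear orders,'' arXiv:2408.17067, 2024.
\bibitem{Gus} D. Gusfield, ``Three fast algorithms for four problems in stable marriage,'' \emph{SIAM Journal on Computing}, vol. 16, 1987.
\bibitem{TDK} P. Troyan, D. Delacr\'etaz and A. Kloosterman, ``Essentially stable matchings,'' \emph{Games and Economic Behavior}, vol. 120, 2020.
\bibitem{HM} J. W. Hatfield and P. R. Milgrom, ``Matching with contracts,'' \emph{American Economic Review}, vol. 95, 2005.
\bibitem{Wilson} L. B. Wilson, ``An analysis of the stable marriage assignment algorithm,'' \emph{BIT}, vol. 12, 1972.
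\end{thebibliography}

\end{document}
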